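# SUBDIFFERENTIAL REGULARITY OF PIECEWISE SMOOTH FUNCTIONS: THE WEAKEST KINK QUALIFICATION AND THE COMPLEXITY OF TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions in abs-normal form, Walther and Griewank [*SIAM J. Optim.*, 29 (2019), pp. 1473–1501] proved that subdifferential regularity (REG) is equivalent to first-order convexity (FOC) under the Mangasarian–Fromovitz kink qualification (MFKQ). We replace MFKQ by a strictly weaker condition on the linearized switching equations, and we show that no weaker condition on these equations suffices. We also characterize REG without any qualification. In particular, REG, FOC, and Fréchet subdifferentiability are equivalent whenever they are required throughout an open set. We then classify the cost of testing REG for rational data. Under the linear independence kink qualification (LIKQ), $\mathcal O(s^3)$ arithmetic operations suffice for $s$ active kinks, so the co-NP-completeness asserted in the cited paper is false unless P = NP. Under MFKQ the test is polynomial for bounded rank defect and co-NP-complete in general. Without a qualification, and for quadratic elementals, it is complete for the universal theory of the reals. Finally, we confirm the conjecture that testing MFKQ is co-NP-complete.

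**Key words.** subdifferential regularity, first-order convexity, abs-normal form, kink qualification, computational complexity

**AMS subject classifications.** 49J52, 90C56, 68Q17

## 1. Introduction and motivation

Many nonsmooth objectives are evaluated by programs that combine smooth operations with absolute values. Algorithmic differentiation of such a program yields a piecewise linear model, the abs-linearization, which is described by two matrices $Z,L$ and two vectors $a,b$ [10, 11]. One would like to decide from these data whether the objective $\varphi$ is subdifferentially regular, since regularity turns the inclusions of generalized differential calculus into equations.

Walther and Griewank [22] compared three properties of $\varphi$ at a point:

- subdifferential regularity (REG);
- local convexity of the abs-linearization (FOC);
- existence of a supporting hyperplane for the abs-linearization (FOS).

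Their main result [22, Thm. 3.11] states that REG implies FOC and that the converse holds under MFKQ. They asked whether a different qualification would be more suitable, and they conjectured that testing MFKQ is co-NP-complete.

Our first contribution is a sharp form of their theorem. We show that the data $(Z,L,a,b)$ force regularity exactly when they satisfy a condition called robust first-order convexity (RFOC). From it we obtain the cone kink qualification (CKQ), which is necessary and sufficient for REG and FOC to be equivalent for all functions with given matrices $Z,L$. If no absolute values are nested and there are at least two variables, CKQ only excludes parallel nonzero rows of $Z$.

Our second contribution needs no qualification. We characterize the failure of REG by the accumulation of certain concave kinks. It follows that FOS on an open set implies REG on that set, even if a set of $(n-1)$-dimensional measure zero is left unchecked. Figure 1 collects these relations.

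$$
\text{RFOC}\Longrightarrow\text{REG}\Longrightarrow\text{FOC}\Longrightarrow\text{FOS},
\qquad
\text{LIKQ}\Longrightarrow\text{MFKQ}\Longrightarrow\text{CKQ},
$$
$$
\text{FOC}\wedge\text{CKQ}\Longrightarrow\text{RFOC},
\qquad
\text{FOS on an open set}\Longrightarrow\text{REG on that set}.
$$

FIG. 1. *Implications between the properties considered here.*

Our third contribution is the following classification for rational data. Here $s$ counts the active kinks and $k=s-\operatorname{rank}Z$ is the rank defect.

| Assumption | Cost of testing REG | Theorem |
|---|---|---|
| LIKQ | $\mathcal O(s^3)$ operations, polynomial time | 5.2 |
| MFKQ | $(2s+1)^{2k}$ times a polynomial | 5.3 |
| MFKQ or CKQ, $k$ unbounded | co-NP-complete | 5.4 |
| none, quadratic elementals | $\forall\mathbb R$-complete | 5.6 |

The first line corrects [22, Thm. 5.4], where the same problem is asserted to be co-NP-complete. Theorem 5.5 proves the conjecture on MFKQ.

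Several earlier works are related. Our notion of a weakest qualification follows Gould and Tolle [9]. Abadie and Guignard type kink qualifications, which serve stationarity conditions, are studied in [12]. Convexity of functions assembled from convex pieces is treated in [3]. Gagneux et al. [8] characterize convex ReLU networks by sign conditions along the boundaries of their affine regions. Tian and So [21] proved that first-order minimality is co-NP-complete in the absence of a qualification. Our test under LIKQ is an instance of Batyrev's primitive inequalities from toric geometry [2, 6], as explained after Theorem 5.2.

Section 2 fixes the notation and proves two lemmas. Section 3 derives the weakest kink qualification, and section 4 treats regularity without a qualification. Section 5 contains the complexity results, and section 6 lists open questions.

## 2. Abs-normal forms and kink qualifications

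**The abs-normal form.** Let $\mathcal D\subset\mathbb R^n$ be open, $n\ge1$. We write $\varphi\in C^1_{\rm abs}(\mathcal D)$ if

$$
z=F(x,|z|),\qquad \varphi(x)=f(x,|z|),
$$

where $F:\mathcal D\times\mathbb R^s\to\mathbb R^s$ and $f:\mathcal D\times\mathbb R^s\to\mathbb R$ are $C^1$, and $F_i(x,w)$ depends only on $x,w_1,\dots,w_{i-1}$. Absolute values and inequalities of vectors and matrices are meant componentwise.

For a signature $\sigma\in\{-1,1\}^s$ let $\Sigma=\operatorname{diag}(\sigma)$. Forward substitution in $w=\Sigma F(x,w)$ defines $C^1$ functions $w^\sigma(x)$ and $\varphi_\sigma(x)=f(x,w^\sigma(x))$. Induction over the components gives

$$
\hat S_\sigma:=\{x: w^\sigma(x)\ge0\}=\{x:\Sigma z(x)\ge0\},
$$

and $w^\sigma=|z|$ on this set. The sets $\hat S_\sigma$ are closed in $\mathcal D$ and cover it, and $\varphi=\varphi_\sigma$ on $\hat S_\sigma$.

Thus $\varphi$ is piecewise smooth, hence locally Lipschitz and directionally differentiable [19, Chap. 4]. Some $\hat S_\sigma$ contains $x+t_jd$ for a sequence $t_j\searrow0$. Therefore, for all $x$ and $d$,

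$$
\varphi'(x;d)=\nabla\varphi_\sigma(x)^\top d\quad\text{for some $\sigma$ with } x\in\hat S_\sigma. \tag{1}
$$

**Convexity properties.** Near the origin, the abs-linearization at $x$ coincides with $\varphi'(x;\cdot)$. Hence FOC at $x$ means that $\varphi'(x;\cdot)$ is convex. FOS means that it has a linear minorant, which is Fréchet subdifferentiability. Let

$$
\varphi^\circ(x;d)=\limsup_{y\to x,\ t\searrow0}\frac{\varphi(y+td)-\varphi(y)}{t}
$$

be Clarke's derivative. For our functions, REG at $x$ is equivalent to $\varphi^\circ(x;\cdot)=\varphi'(x;\cdot)$ [17, Cor. 8.19 and Ex. 9.15]. Since $\varphi^\circ(x;\cdot)$ is sublinear,

$$
\text{REG}\Longrightarrow\text{FOC}\Longrightarrow\text{FOS}\Longrightarrow\varphi'(x;d)+\varphi'(x;-d)\ge0\ \text{ for all } d. \tag{2}
$$

**First-order data.** When a single point is examined, we move it to the origin. If $z_i(0)\ne0$, then $|z_i|=\pm z_i$ locally, and $z_i$ can be eliminated by substitution. We may thus assume that the form is *localized*, that is, $F(0,0)=0$. Let

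$$
Z=\partial_xF,\quad L=\partial_wF,\quad a=\nabla_xf,\quad b=\nabla_wf\qquad\text{at }(0,0).
$$

The matrix $L$ is strictly lower triangular, and $Z,L$ are the reduced matrices of [22, Lem. 2.10]. Any localized form with these derivatives is called a *realization* of $(Z,L,a,b)$. The chain rule gives

$$
\Delta\varphi(v):=\varphi'(0;v)=a^\top v+b^\top|\zeta(v)|,\qquad \zeta(v)=Zv+L|\zeta(v)|.
$$

For each signature define

$$
J_\sigma=(\Sigma-L)^{-1}Z,\qquad g_\sigma=a+J_\sigma^\top b,\qquad P_\sigma=\{v:J_\sigma v\ge0\}=\{v:\Sigma\zeta(v)\ge0\}.
$$

Then $J_\sigma$ is the Jacobian of $w^\sigma$ at $0$, and $g_\sigma=\nabla\varphi_\sigma(0)$. On $P_\sigma$ we have $|\zeta(v)|=J_\sigma v$ and $\Delta\varphi(v)=g_\sigma^\top v$. Two sets of signatures will matter:

$$
\mathcal I=\{\sigma:\operatorname{int}P_\sigma\ne\emptyset\}\ \subset\ \mathcal N=\{\sigma:P_\sigma\ne\{0\}\}.
$$

The cones $P_\sigma$, $\sigma\in\mathcal I$, already cover $\mathbb R^n$. By the gradient inequality for convex functions,

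$$
\text{FOC}\iff g_\sigma^\top v\le\Delta\varphi(v)\quad\text{for all }\sigma\in\mathcal I,\ v\in\mathbb R^n. \tag{3}
$$

**Kink qualifications.** Call $\sigma$ *strictly feasible* if $J_\sigma v>0$ has a solution. By [22, Def. 2.12], LIKQ means $\operatorname{rank}Z=s$, and MFKQ means that every $\sigma\in\mathcal N$ is strictly feasible. Under LIKQ every signature is strictly feasible. Under MFKQ we have $\mathcal I=\mathcal N$.

We use the multipliers

$$
\mu(\sigma)^\top=b^\top(I-\Sigma L)^{-1}=b^\top(\Sigma-L)^{-1}\Sigma
$$

from the proof of [22, Thm. 3.13]. We write $\sigma^i$ for $\sigma$ with its $i$th sign reversed.

**LEMMA 2.1.** *For all $\sigma$ and $v$,*

$$
\Delta\varphi(v)-g_\sigma^\top v=b^\top\big(|\zeta(v)|-J_\sigma v\big)=\sum_{i=1}^s\mu_i(\sigma)\big(|\zeta_i(v)|-\sigma_i\zeta_i(v)\big). \tag{4}
$$

*If FOC holds and both $\sigma$ and $\sigma^i$ are strictly feasible, then $\mu_i(\sigma)\ge0$.*

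*Proof.* Since $(I-\Sigma L)J_\sigma=\Sigma Z$, we have

$$
(I-\Sigma L)(|\zeta|-J_\sigma v)=|\zeta|-\Sigma(Zv+L|\zeta|)=|\zeta|-\Sigma\zeta .
$$

Multiplication by $\mu(\sigma)^\top$ yields (4). For the second assertion choose $v$ with $J_{\sigma^i}v>0$. Then $\operatorname{sign}\zeta(v)=\sigma^i$, and (3) and (4) give $0\le2\mu_i(\sigma)|\zeta_i(v)|$. ∎

**LEMMA 2.2.** *Every realization satisfies $\varphi^\circ(0;d)\le\max_{\sigma\in\mathcal N}g_\sigma^\top d$ for all $d$.*

*Proof.* Let $d\ne0$. Integration along segments shows that $\varphi^\circ(0;d)$ is at most the upper limit of $\varphi'(y;d)$ as $y\to0$, $y\ne0$. By (1), this upper limit equals $g_\sigma^\top d$ for a signature such that $\hat S_\sigma$ contains a sequence $0\ne y_j\to0$. Since $w^\sigma(0)=0$ and $w^\sigma(y_j)\ge0$, any cluster point of $y_j/\|y_j\|$ lies in $P_\sigma$. Thus $\sigma\in\mathcal N$. ∎

## 3. Convexity conditions at a point

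A cone $P_\sigma$ without interior does not affect the linearization. Curvature of the kinks can nevertheless open it up, which suggests the following strengthening of (3).

**DEFINITION 3.1** (RFOC). *The data $(Z,L,a,b)$ are robustly first-order convex if $g_\sigma^\top v\le\Delta\varphi(v)$ for all $\sigma\in\mathcal N$ and $v\in\mathbb R^n$.*

**THEOREM 3.2** (what first-order data determine). *For any data $(Z,L,a,b)$, exactly one of the following cases occurs.*

1. *RFOC holds, and every realization is regular at $0$.*
2. *FOC fails, and no realization is regular at $0$.*
3. *FOC holds and RFOC fails. Then there are both a regular and a nonregular realization with $f$ linear and $F$ of degree at most two.*

*Proof.* Under RFOC, Lemma 2.2 gives $\varphi^\circ(0;\cdot)\le\varphi'(0;\cdot)$. The reverse inequality always holds. The second case follows from (2).

In the third case let $f=a^\top x+b^\top w$. The choice $F=Zx+Lw$ realizes the convex, hence regular, function $\Delta\varphi$. Now choose $\sigma\in\mathcal N$ and $d$ with $g_\sigma^\top d>\Delta\varphi(d)$. With $\mathbf 1=(1,\dots,1)^\top$, put

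$$
F(x,w)=Zx+Lw+\|x\|^2(\Sigma-L)\mathbf 1 .
$$

Then $w^\sigma(x)=J_\sigma x+\|x\|^2\mathbf 1$. This vector is positive at $x=tv$ for $0\ne v\in P_\sigma$ and $t>0$, so $\varphi=\varphi_\sigma$ near each such point. Letting $t\searrow0$ gives $\varphi^\circ(0;d)\ge g_\sigma^\top d>\varphi'(0;d)$. ∎

**The weakest qualification.** For a set $\mathcal S$ of signatures let

$$
\mathcal C(\mathcal S)=\operatorname{cone}\{\,|\zeta(v)|-J_\sigma v:\ \sigma\in\mathcal S,\ v\in\mathbb R^n\}\subset\mathbb R^s .
$$

This convex cone depends only on $Z$ and $L$. It is finitely generated, since $|\zeta|$ is linear on each of finitely many polyhedral cones that cover $\mathbb R^n$.

**DEFINITION 3.3** (CKQ). *The pair $(Z,L)$ satisfies the cone kink qualification if $\mathcal C(\mathcal I)=\mathcal C(\mathcal N)$.*

**THEOREM 3.4** (REG and FOC). *REG and FOC at $0$ are equivalent for all localized abs-normal forms with the matrices $(Z,L)$ if and only if CKQ holds. Moreover, MFKQ implies CKQ.*

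*Proof.* By (3) and (4), FOC says that $b$ lies in the dual cone of $\mathcal C(\mathcal I)$. Likewise, RFOC says that $b$ lies in the dual cone of $\mathcal C(\mathcal N)$. Both cones are closed and convex, so CKQ holds exactly when FOC and RFOC agree for all $a,b$. Theorem 3.2 now gives the first assertion. Under MFKQ we have $\mathcal I=\mathcal N$, which gives the second. ∎

Theorem 3.4 contains [22, Thm. 3.11]. The size of the gain is easiest to see when no absolute values are nested.

**PROPOSITION 3.5.** *Let $L=0$, and denote the rows of $Z$ by $Z_i$.*

1. *If $n\ge2$, then CKQ holds if and only if the nonzero rows are pairwise linearly independent.*
2. *If $s\ge n$, then MFKQ holds if and only if any $n$ rows are linearly independent.*

*Proof.* Here $J_\sigma=\Sigma Z$ and $\mu(\sigma)=b$.

1. Suppose that the nonzero rows are pairwise independent and FOC holds. For $Z_i\ne0$ choose a point at which $Z_i$ is the only nonzero row that vanishes. Near this point, $\Delta\varphi(v)$ is a linear function plus $b_i|Z_iv|$. Hence $b_i\ge0$, as in the one-layer case of [8], and (4) gives RFOC.

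Conversely, let $Z_j=\lambda Z_i\ne0$ with $j\neq i$. Take $a=0$ and $b=|\lambda|e_i-e_j$, so that $\Delta\varphi=0$. Choose $v\ne0$ with $Z_iv=0$. There is a signature with $v\in P_\sigma$, $\sigma_i=1$, and $\sigma_j=-\operatorname{sign}\lambda$. Then $\sigma\in\mathcal N$ and $g_\sigma^\top=2|\lambda|Z_i\ne0$, so RFOC fails.

2. Suppose that any $n$ rows are independent, and let $0\ne v\in P_\sigma$. Fewer than $n$ rows vanish at $v$, and they are independent. A small perturbation of $v$ therefore gives $\Sigma Zv>0$.

Conversely, let a square submatrix $Z_S$ of $n$ rows be singular. Choose nonzero $v,\lambda$ with $Z_Sv=0$ and $\lambda^\top Z_S=0$. There is a signature with $v\in P_\sigma$ and $\sigma_i\lambda_i=|\lambda_i|$ for $i\in S$. It lies in $\mathcal N$. It is not strictly feasible, because $\sum_{i\in S}|\lambda_i|\sigma_iZ_i=0$. ∎

*Example* 3.6. Let $n=3$ and $L=0$, and let $Z$ have the rows $e_1^\top$, $e_2^\top$, $(e_1+e_2)^\top$. Then MFKQ fails and CKQ holds. For every realization, REG at $0$ is equivalent to $b\ge0$.

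## 4. Support conditions without a qualification

In the third case of Theorem 3.2, regularity depends on the behavior of $\varphi$ near the point. We now identify the relevant behavior. For a unit vector $d$ and $c\in\mathbb R$ let

$$
K(d,c)=\{y\in\mathcal D:\ -\varphi'(y;-d)>c>\varphi'(y;d)\}.
$$

These are the concave kinks at which the slope along $d$ drops across the level $c$. We denote Hausdorff measure by $\mathcal H^{n-1}$.

**THEOREM 4.1** (REG and concave kinks). *A function $\varphi\in C^1_{\rm abs}(\mathcal D)$ fails to be regular at $\mathring x\in\mathcal D$ if and only if*

$$
\mathring x\in\overline{K(d,c)}\quad\text{for some unit vector $d$ and some } c>\varphi'(\mathring x;d).
$$

*In this case $d$ and $c$ can be chosen so that $\mathcal H^{n-1}(K(d,c)\cap U)>0$ for every neighborhood $U$ of $\mathring x$.*

*Proof.* The number $-\varphi'(y;-d)$ is a limit of difference quotients along $d$ with base points tending to $y$. Hence $\mathring x\in\overline{K(d,c)}$ implies $\varphi^\circ(\mathring x;d)\ge c$. For $c>\varphi'(\mathring x;d)$ this excludes regularity.

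Conversely, let $\varphi^\circ(\mathring x;d)>\varphi'(\mathring x;d)$ with $\|d\|=1$. Choose $c$ strictly between these values and different from the finitely many numbers $\nabla\varphi_\sigma(\mathring x)^\top d$. Shrink $U$ to an open ball about $\mathring x$ on which $\nabla\varphi_\sigma(y)^\top d\ne c$ for every $\sigma$. Put $\psi(y)=\varphi(y)-c\,d^\top y$. Then

$$
\psi'(\mathring x;d)<0<\psi^\circ(\mathring x;d),
$$

and by (1) neither one-sided slope of $\psi$ along $d$ vanishes anywhere in $U$.

The first inequality and continuity provide $T>0$ and an open neighborhood $V\subset U$ of $\mathring x$ such that

$$
x+Td\in U\quad\text{and}\quad\psi(x+Td)<\psi(x)\qquad\text{for all }x\in V.
$$

By the second inequality, the open set

$$
V'=\{x\in V:\ \psi(x+td)>\psi(x)\text{ for some }t\in(0,T)\}
$$

is nonempty. For $x\in V'$, the maximum of $\psi$ over the segment $[x,x+Td]$ is attained at an interior point $y$. The left slope at $y$ is nonnegative, the right slope is nonpositive, and neither is zero. Thus $y\in K(d,c)\cap U$.

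Consequently, the orthogonal projection of $K(d,c)\cap U$ onto $d^\perp$ contains the projection of $V'$, which is nonempty and relatively open. Since projections do not increase $\mathcal H^{n-1}$, the assertion follows. ∎

**COROLLARY 4.2** (REG, FOC, and FOS on open sets). *For $\varphi\in C^1_{\rm abs}(\mathcal D)$ and an open set $U\subset\mathcal D$, the following are equivalent.*

1. *REG holds at every point of $U$.*
2. *FOC holds at every point of $U$.*
3. *FOS holds at $\mathcal H^{n-1}$-almost every point of $U$.*
4. *$\varphi'(x;d)+\varphi'(x;-d)\ge0$ for all $x\in U$ and $d\in\mathbb R^n$.*

*Proof.* By (2), statement 1 implies the others, and 2 implies 3. At each point of a set $K(d,c)$, both FOS and the inequality in 4 fail. Hence, by Theorem 4.1, each of 3 and 4 implies 1. ∎

In particular, for $n\ge2$ no nonregular point is isolated. This parallels Rockafellar's observation [16] on points of nonsmoothness of piecewise smooth functions. The dimension $n-1$ is optimal, as $\varphi(x)=-|x_1|$ shows.

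*Example* 4.3. The corollary fails if the Euclidean norm is admitted as an elemental, an extension raised in [22, sect. 6]. The function

$$
\varphi(x,y)=\|(y,2x^2)\|-\|(y,x^2)\|
$$

is smooth away from the origin and satisfies $0\le\varphi\le x^2$. It is therefore differentiable, and so FOC, everywhere, with $\nabla\varphi(0)=0$. But $\partial_y\varphi(x,x^2)=5^{-1/2}-2^{-1/2}\ne0$ for all $x\ne0$. Thus $\varphi$ is not regular at the origin.

## 5. Complexity analysis for REG

Running times refer to rational data in binary encoding. A test "under" a qualification receives $(Z,L,a,b)$ with the promise that the qualification holds. By Theorem 3.4, these data then determine the answer.

**Testing under LIKQ.** The next lemma reduces exponentially many multiplier inequalities to at most $s$. We allow some signs to be fixed in advance, which will be needed under MFKQ.

**LEMMA 5.1.** *Let $S\subset\{1,\dots,s\}$ and $\tau\in\{-1,1\}^S$. For $i\notin S$ define $u^i\in\mathbb R^s$ by the forward substitution*

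$$
u^i_j=\begin{cases}\tau_j(Lu^i)_j,& j\in S,\\ \delta_{ij}-|(Lu^i)_j|,& j\notin S.\end{cases}
$$

*Then $\mu_i(\sigma)\ge0$ for all $i\notin S$ and all signatures $\sigma$ extending $\tau$ if and only if*

$$
b^\top u^i\ge0\quad\text{for all }i\notin S. \tag{5}
$$

*Condition (5) can be checked with $\mathcal O(s^3)$ arithmetic operations and in polynomial time.*

*Proof.* Let $\sigma$ extend $\tau$ and let $i\notin S$. Then $(I-\Sigma L)u^i=e_i-r$, where $r_j=0$ for $j\in S$ and

$$
r_j=|(Lu^i)_j|+\sigma_j(Lu^i)_j\ge0\quad\text{for }j\notin S .
$$

Since $u^i_j=0$ for $j<i$, we also have $r_j=0$ for $j\le i$. Multiplication by $\mu(\sigma)^\top$ gives

$$
\mu_i(\sigma)=b^\top u^i+\sum_{j>i,\ j\notin S}r_j\,\mu_j(\sigma). \tag{6}
$$

If (5) holds, downward induction on $i$ in (6) shows that $\mu_i(\sigma)\ge0$ for all $i\notin S$.

Conversely, for given $i$ choose the free signs so that $\sigma_j(Lu^i)_j\le0$. Then $r=0$ and $b^\top u^i=\mu_i(\sigma)$, which proves necessity.

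This choice also shows that $u^i$ is a column of $(I-\Sigma L)^{-1}$, so its entries have polynomial size. Each $u^i$ costs $\mathcal O(s^2)$ operations. ∎

**THEOREM 5.2.** *Let $W\in\mathbb R^{s\times s}$ be the unique solution of $W=I-|LW|$. If*

$$
b^\top W\ge0, \tag{7}
$$

*then every realization is regular at $0$, without any qualification. Under LIKQ, condition (7) is equivalent to REG and to FOC. It can be checked with $\mathcal O(s^3)$ arithmetic operations and in polynomial time.*

*Proof.* The columns of $W$ are the vectors $u^i$ of Lemma 5.1 for $S=\emptyset$. Hence (7) is equivalent to $\mu(\sigma)\ge0$ for all $\sigma$. By (4) this implies RFOC, and thus REG and FOC. Under LIKQ all signatures are strictly feasible, so FOC implies $\mu(\sigma)\ge0$ for all $\sigma$ by Lemma 2.1. ∎

For the gradient cube $|x_2-|x_1||+\varepsilon|x_1|$ of [22], one finds $b^\top W=(\varepsilon-1,1)$. This recovers the threshold $\varepsilon\ge1$ obtained there.

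The condition "$\mu(\sigma)\ge0$ for all $\sigma$" is exactly the problem (CONV) of [22, Def. 5.1]. Thus (CONV) belongs to P, and its co-NP-completeness, asserted in [22, Thm. 5.4], would imply P = NP. The reduction given there starts from the validity of a formula in *conjunctive* normal form. That problem can be decided clause by clause, so the reduction yields no hardness.

Condition (7) has a counterpart in toric geometry. The cones $(\Sigma-L)\mathbb R^s_+$ form a simplicial fan with rays $\pm e_i-Le_i$, and (7) consists of the primitive inequalities for these $s$ pairs of rays. For projective toric varieties, such inequalities characterize convex support functions by a theorem of Batyrev [2], [6, Thm. 1.4]. Lemma 5.1 is a direct proof in our setting.

**Testing under MFKQ.** Vectors *positively span* $\mathbb R^k$ if every element of $\mathbb R^k$ is a nonnegative combination of them. Equivalently, they span $\mathbb R^k$ and satisfy a linear relation with all coefficients positive. By a theorem of Steinitz, every such family contains a positively spanning subfamily of at most $2k$ vectors; see [7].

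**THEOREM 5.3.** *Under MFKQ, REG can be decided in time $(2s+1)^{2k}$ times a polynomial in the input size, where $k=s-\operatorname{rank}Z$.*

*Proof.* By Theorem 3.4 it suffices to test FOC. For $n=1$ one checks $\Delta\varphi(1)+\Delta\varphi(-1)\ge0$, so assume $n\ge2$.

Compute $\Lambda\in\mathbb Q^{k\times s}$ with $\ker\Lambda=\operatorname{range}Z$, and put $c_j(\pm1)=\Lambda(\pm e_j-Le_j)$. For each $\sigma$, the vectors $c_j(\sigma_j)$ are the columns of $\Lambda(\Sigma-L)$. They span $\mathbb R^k$, and

$$
\operatorname{range}J_\sigma=\Big\{w:\sum_jw_jc_j(\sigma_j)=0\Big\}. \tag{8}
$$

Call a pair $(S,\tau)$ *admissible* if $|S|\le2k$ and the vectors $c_j(\tau_j)$, $j\in S$, positively span $\mathbb R^k$. There are at most $(2s+1)^{2k}$ candidates, and each can be checked by linear programming. We claim that FOC holds if and only if (5) holds for every admissible pair. With Lemma 5.1, this proves the theorem.

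*Necessity.* Let $(S,\tau)$ be admissible. Every vector in $\mathbb R^k$ is then a combination of the $c_j(\tau_j)$, $j\in S$, with all coefficients positive. By (8), every extension of $\tau$ is strictly feasible. Lemmas 2.1 and 5.1 show that FOC implies (5).

*Sufficiency.* Let $\sigma\in\mathcal N$, so that $\sigma$ is strictly feasible. Let $v\ne0$ lie in the relative interior of a facet of $P_\sigma$. We first show that exactly one component of $J_\sigma v$ vanishes.

At least one does, since $v$ is a boundary point. Every row of $J_\sigma$ that vanishes at $v$ is nonzero, is nonnegative on $P_\sigma$, and vanishes on the facet. It is therefore a positive multiple of the inner normal of the facet.

Suppose that two rows $i<j$ vanish at $v$. Then $v\in P_{\sigma^j}$, so $\sigma^j\in\mathcal N$. By forward substitution, passing from $J_\sigma$ to $J_{\sigma^j}$ preserves row $i$ and negates row $j$. These two rows of $J_{\sigma^j}$ point in opposite directions, contrary to MFKQ.

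Let $i$ be the single vanishing component. By (8), the vectors $c_j(\sigma_j)$, $j\ne i$, satisfy a relation with all coefficients positive. Strict feasibility and (8) show that $c_i(\sigma_i)$ lies in their span. Hence they span $\mathbb R^k$, and so they span it positively. By Steinitz's theorem, $\sigma$ extends an admissible pair $(S,\tau)$ with $i\notin S$. Thus $\mu_i(\sigma)\ge0$ by Lemma 5.1.

Near $v$, the components $\zeta_j$ with $j\ne i$ keep their signs, and $\zeta_i$ is linear. Equation (4) then shows that $\Delta\varphi$ is convex near $v$.

We conclude that $\Delta\varphi$ is locally convex outside finitely many subspaces of dimension at most $n-2$. Segments with generic endpoints avoid these subspaces, so $\Delta\varphi$ is convex along them. By continuity it is convex. ∎

The exponential dependence on $k$ cannot be made polynomial unless P = NP. The following reduction uses a general-position version of the hemisphere problem of Johnson and Preparata [13], for which we give a full proof.

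**THEOREM 5.4.** *The test for RFOC belongs to co-NP. Testing REG, or equivalently FOC, is co-NP-complete under MFKQ and under CKQ. Hardness holds for piecewise linear functions with two levels of absolute values and polynomially bounded integer coefficients.*

*Proof.* RFOC fails exactly when there are signatures $\sigma,\tau$ such that $P_\sigma\ne\{0\}$ and $(g_\sigma-g_\tau)^\top v>0$ for some $v\in P_\tau$. Given $\sigma$ and $\tau$, this is checked by linear programming. Under CKQ, and hence under MFKQ, RFOC is equivalent to REG and FOC. It remains to prove hardness under MFKQ.

*Construction.* Take a 3-SAT formula with $N\ge1$ variables. Put $\nu=N+1$ and $u=(u_0,\dots,u_N)\in\mathbb R^\nu$. Represent the literals of the $i$th variable by $\pm u_i$. Form a list $\ell_1,\dots,\ell_M$ of linear forms, identified with their coefficient vectors, consisting of

- the *soft* forms $\pm4u_i-3u_0$ for $1\le i\le N$, each listed once;
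- the *hard* forms $2u_0\pm u_i$ for $1\le i\le N$ and, for each clause, $2u_0$ plus the sum of its three literals, each listed $N+1$ times.

Note that $M\ge\nu+1$. Choose a prime $p$ with $M<p\le2M$. Let $m_j\in\{0,\dots,p-1\}^\nu$ be the residue of $(j,j^2,\dots,j^\nu)$ modulo $p$. Define $r_j=30\nu p\,\ell_j+m_j$ and

$$
\varphi(t,u)=(M-2N-1)|t|+\sum_{j=1}^M\big|\,r_j^\top u-|t|\,\big| ,
$$

with switching variables $z_0=t$ and $z_j=r_j^\top u-|z_0|$.

*MFKQ holds.* Vandermonde determinants modulo $p$ show that any $\nu$ of the $r_j$ are linearly independent, and so are any $\nu+1$ of the vectors $(1,r_j)$. Up to sign, the rows of $J_\sigma$ are $(1,0)$ and $(-\sigma_0,r_j)$. Let $0\ne(t,u)\in P_\sigma$.

If $t\ne0$, at most $\nu$ rows vanish at this point, all of the second kind. If $t=0$, the vanishing rows are $(1,0)$ and at most $\nu-1$ others. In both cases the vanishing rows are independent. A small perturbation of the point therefore makes all rows positive.

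*Counting signs.* Call $u$ *generic* if $r_j^\top u\ne0$ for all $j$, and let $\kappa(u)$ be the number of negative values among the $r_j^\top u$. We show that the formula is satisfiable if and only if $\kappa(u)\le N$ for some generic $u$. With $\eta=1/30$,

$$
\Big|\frac{r_j^\top u}{30\nu p}-\ell_j(u)\Big|<\eta\qquad\text{whenever }\|u\|_\infty=1. \tag{9}
$$

A satisfying assignment gives a vector $u=(1,\pm1,\dots,\pm1)$ at which all hard forms are at least $1$. Each pair of soft forms takes the values $1$ and $-7$. By (9), $u$ is generic and $\kappa(u)=N$.

Conversely, let $u$ be generic with $\kappa(u)\le N$ and $\|u\|_\infty=1$. Each hard form has a copy with $r_j^\top u>0$, so its value exceeds $-\eta$. Thus $2u_0>|u_i|-\eta$ for all $i\ge1$. Together with $\|u\|_\infty=1$, this forces $u_0>1/3$.

The two soft forms of a variable sum to $-6u_0<-2$, so at least one of them contributes to $\kappa(u)$. These contributions exhaust the bound $N$. The other form of each pair must therefore exceed $-\eta$, which gives $4|u_i|>3u_0-\eta>0$.

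Declare the $i$th variable true if $u_i>0$. The hard form of a false clause would have a value below

$$
2u_0-\tfrac34(3u_0-\eta)=-\tfrac14u_0+\tfrac34\eta<-\eta ,
$$

which is impossible. Hence the formula is satisfied.

*Convexity.* Write $\varphi(t,u)=h(|t|,u)$, where

$$
h(\theta,u)=(M-2N-1)\theta+\sum_j|r_j^\top u-\theta|
$$

is convex. For generic $u$ we have $\partial_\theta h(0,u)=2\kappa(u)-2N-1$.

If the formula is satisfiable, this derivative is negative for some $u$, and $\varphi(\cdot,u)$ has a concave kink at $t=0$. Otherwise $h(\cdot,u)$ is nondecreasing on $[0,\infty)$ for all generic $u$, and by continuity for all $u$. In that case $\varphi$ is convex. Since $\varphi=\Delta\varphi$, regularity at $0$ is equivalent to unsatisfiability. ∎

**THEOREM 5.5.** *Deciding whether $(Z,L)$ satisfies MFKQ is co-NP-complete, even for $L=0$.*

*Proof.* A violation is certified by a signature $\sigma$ such that $P_\sigma\ne\{0\}$ and $J_\sigma v\ge\mathbf 1$ is infeasible. Both conditions are checked by linear programming. Khachiyan [14] proved that it is NP-hard to decide whether $s\ge n$ given rational vectors in $\mathbb R^n$ include $n$ linearly dependent ones. By Proposition 3.5, this is the failure of MFKQ for $L=0$. ∎

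For $L=0$ and $n\ge2$, the weaker condition CKQ is by contrast decidable in polynomial time.

**Testing without a qualification.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements, and it contains co-NP; see [18]. We call a localized abs-normal form *quadratic* if $f$ and all $F_i$ are rational polynomials of degree at most two.

**THEOREM 5.6.** *For quadratic abs-normal forms, each of the following problems is $\forall\mathbb R$-complete:*

1. *Is $\varphi$ regular at $0$?*
2. *Is $\varphi$ regular on some neighborhood of $0$?*
3. *Is $\varphi$ regular on $\mathbb R^n$?*

*All three remain hard if FOC is known to hold at $0$. The first remains hard if, in addition, no absolute values are nested.*

*Proof.* *Hardness.* By the theorem of Mnëv [15] and Shor [20], it is $\exists\mathbb R$-complete to decide whether there are points $p_1,\dots,p_N\in\mathbb R^2$ for which all determinants $\det(p_j-p_i,p_l-p_i)$, $i<j<l$, have prescribed nonzero signs.

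These conditions read $q_1(x)>0,\dots,q_{m-1}(x)>0$, with quadratic forms $q_i$ in the coordinates $x\in\mathbb R^{2N}$. Add $q_m(x)=\|x\|^2$ and let

$$
\Omega=\{(x,y):0<y<\min_iq_i(x)\}.
$$

If the system is unsolvable, $\Omega$ is empty. Otherwise $\Omega$ is a nonempty open set, and by homogeneity it accumulates at the origin. Consider

$$
\varphi_1(x,y)=\sum_{i=1}^m|y-q_i(x)|-|y| .
$$

Its linearization at $0$ is the convex function $(m-1)|y|$. Outside the null set on which some switching variable vanishes,

$$
\partial_y\varphi_1=\sum_i\operatorname{sign}(y-q_i(x))-\operatorname{sign}y ,
$$

and $\nabla_x\varphi_1$ tends to zero at the origin. We have $|\partial_y\varphi_1|\le m-1$ unless all $m+1$ terms agree. Since $q_m\ge0$, they agree exactly on $\Omega$, where $\partial_y\varphi_1=-(m+1)$.

Clarke's derivative is the upper limit of $\nabla\varphi_1^\top d$ over points outside any such null set [5, Thm. 2.5.1]. Hence $\varphi_1$ is regular at $0$ if and only if $\Omega=\emptyset$.

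For problems 2 and 3 we modify the half-pipe example of [22] and put

$$
\varphi_2(x,y)=\max\Big(0,\ \min_iq_i(x)-\max(y,0)\Big).
$$

Writing each maximum and minimum with one absolute value gives a quadratic abs-normal form of polynomial size. Since $0\le\varphi_2\le\|x\|^2$, its linearization at $0$ vanishes. If $\Omega=\emptyset$, then $\varphi_2\equiv0$. Otherwise $\partial_y\varphi_2=-1$ on $\Omega$, so $\varphi_2$ is not regular at $0$.

*Membership.* The graph of $(x,d)\mapsto\varphi'(x;d)$ is defined by an existential formula of polynomial size. It uses auxiliary variables $z,w,\dot z,\dot w$ subject to

$$
z=F(x,w),\qquad w=|z|,\qquad \dot z=\partial_xF\,d+\partial_wF\,\dot w ,
$$

where $\dot w_i=\operatorname{sign}(z_i)\dot z_i$ if $z_i\ne0$ and $\dot w_i=|\dot z_i|$ otherwise. The value is $\nabla_xf^\top d+\nabla_wf^\top\dot w$. By Corollary 4.2, the complement of problem 3 is therefore in $\exists\mathbb R$. By the same corollary, the complement of problem 2 reads

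$$
\forall\varepsilon>0\ \exists x,d:\quad\|x\|^2<\varepsilon,\quad\varphi'(x;d)+\varphi'(x;-d)<0. \tag{10}
$$

For problem 1, recall that $\varphi^\circ(0;d)$ is the maximum of $g_\sigma^\top d$ over the essentially active signatures, a set independent of $d$ [19, Prop. 4.3.1]. If REG fails, then for one such $\sigma$ and some $\tau$ the linear program

$$
\max\{(g_\sigma-g_\tau)^\top d:\ d\in P_\tau,\ \|d\|_\infty\le1\}
$$

has a positive value. Its data have polynomial size. Thus its value exceeds a number $\gamma>0$ of polynomial size that can be computed from the input length alone. It follows that REG fails at $0$ if and only if

$$
\forall\varepsilon>0\ \exists x,d:\quad\|x\|^2<\varepsilon,\quad\|d\|_\infty\le1,\quad\varphi'(x;d)>\varphi'(0;d)+\gamma. \tag{11}
$$

For the "if" part, pass to a convergent sequence of directions and use the local Lipschitz continuity of $\varphi$.

It remains to remove the leading quantifier, which we do by a known argument; compare [4]. Both (10) and (11) have the form $\forall\varepsilon>0:E(\varepsilon)$. Here $E$ is existential, has polynomial size and bounded degree, and stays true when $\varepsilon$ increases.

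Quantifier elimination [1, Thm. 14.16] describes $E$ by univariate integer polynomials whose coefficients have at most singly exponential bit size. If $\inf\{\varepsilon>0:E(\varepsilon)\}$ is positive and finite, it is a root of one of them. By Cauchy's root bound it then exceeds $\varepsilon_0=2^{-2^{\ell}}$, where $\ell$ is a fixed polynomial in the input length. The sentence is thus equivalent to $E(\varepsilon_0)$. Since $\varepsilon_0$ is defined by $\ell$ successive squarings of $1/2$, this is an existential sentence of polynomial size. ∎

## 6. Summary and outlook

First-order data force regularity exactly under RFOC. Among conditions on $(Z,L)$, CKQ is the weakest that makes REG equivalent to FOC. On open sets, that equivalence holds for every function in abs-normal form and extends to FOS.

The kink qualifications also separate the cost of the test. It is polynomial under LIKQ and co-NP-complete under MFKQ. For unrestricted quadratic forms it is $\forall\mathbb R$-complete, so failures of regularity have no polynomially checkable certificates in general unless $\mathrm{NP}=\exists\mathbb R$.

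Two questions remain open. We do not know the complexity of verifying CKQ when absolute values are nested. Nor do we know whether the factor $(2s+1)^{2k}$ in Theorem 5.3 can be replaced by a function of $k$ alone.
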